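# AN ORACLE PROPERTY OF TRUNCATED REGULARIZATION FOR SMOOTH HIGH-CONTRAST EDGES IN SPARSE-VIEW CT AT LOGARITHMIC DOSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Gao proposed a box-constrained nonconvex truncated model for low-dose CT, designed to keep both edges and contrasts. We prove that the discrete model does so, with Gaussian noise and far fewer measurements than pixels. The $n\times n$ image is piecewise constant, its edges follow fixed disjoint closed $C^2$ curves in general position relative to the grid, and its contrasts exceed $\sqrt2$ times the truncation level. The potential is at least a multiple of $t^p$ near zero, with $p<2/3$. We construct an explicit design of $O(\log^2n)$ parallel-beam views for a band-limited detector. For large $n$ and dose at least $C\log n$, the unique global minimizer is, with high probability, the least squares fit that one would compute if the edges were known. No method can recover these edge sets at a dose of smaller order, and the constants $2/3$ and $\sqrt2$ in the theorem cannot be improved. Under the same assumptions, the iterative support shrinking algorithm converges linearly to the global minimizer from a polynomial-time initialization.

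## 1. Introduction

In X-ray computed tomography (CT), an $n\times n$ image $u^\dagger$ is observed through
$$g=Au^\dagger+\varepsilon,$$
where $A$ collects $m$ projections, or views, and $\varepsilon$ has independent $N(0,\sigma^2)$ entries. Lengths are measured in pixels. The noise variance of a view is inversely proportional to its exposure, so we call $D=m/\sigma^2$ the *dose*. Classical inversion needs $m$ of order $n$. Low-dose CT aims to make both $m$ and $D$ small.

Nonconvex gradient penalties are attractive for this purpose because their minimizers have sharp edges [14, 22]. Most of them still reduce contrasts. Wu, Liu and Wen [20] therefore made the potential constant beyond a level $\tau$, and analyzed the effect in one dimension. Wang, Wu and Gao [19] combined this truncation with a box constraint for sparse-view CT. They solved the model by support shrinking [21] and reported large gains over total variation (TV) on phantoms. Their theorems describe local minimizers and iterates but do not compare them with $u^\dagger$, and they left the relation between truncation and contrast open.

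Most evidence for recovery from few views is numerical [12, 13, 17]. Deniţiu et al. [5] studied phase transitions of TV for cosparse images. Alberti et al. [1] proved stable recovery from random angles when their number exceeds the wavelet sparsity, up to logarithms. For an image with curved edges, this sparsity is of order $n$. Exact recovery by TV is known for axis-parallel edges and Fourier data [10], and stability of the edge structure is known under a source condition [4].

In statistics, an estimator that behaves as if the true model were known is said to have the *oracle property* [7]. Global minimizers of concave penalties have it under conditions of restricted eigenvalue type [23], which are not available for our matrices. For images with $s$ edge pixels, the $\ell_0$ denoising bound of Fan and Guan [8] grows linearly in $s$, whereas the oracle estimates only one number per region. We know of no earlier oracle theorem for an underdetermined CT matrix.

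In this paper we prove one for the isotropic pixel model of [19]. Throughout, the edges follow disjoint smooth closed curves in general position relative to the grid, the detector is band-limited, and $n$ is large. Our contributions are as follows.

- Suppose the contrasts exceed $\sqrt2\tau$ and the potential is at least $ct^p$ near zero, with $p<2/3$. From $O(\log^2n)$ explicitly designed views at dose $D\ge C\log n$, the global minimizer equals the oracle estimator with high probability.
- Under the same assumptions, a polynomial-time initialization makes the algorithm of [19] converge linearly to this minimizer.
- The order $\log n$ of the dose, the exponent $2/3$ and the factor $\sqrt2$ are sharp, in the senses stated in Theorem 4.1.

Several tools are classical. Views with equally spaced slopes come from linograms [6], and our windows are Ehrenpreis cutoffs [11]. Random thresholding is a form of the discrete coarea formula [3], and the treatment of the noise uses Maurey's sampling argument [16]. The main new step is Proposition 1. It shows that the excess energy of any competitor controls the number of pieces needed to describe its error.

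Section 2 states the model and proves the main theorem from that proposition. Section 3 treats the algorithm, Section 4 proves sharpness, and Section 5 concludes. The proposition is proved in the Appendix.

## 2. The model and theoretical analyses

### 2.1. Basic notation

Let $J=\{1,\dots,n\}^2$. The discrete gradient of $v\in\mathbb R^J$ is
$$d_iv=(v_{i+(1,0)}-v_i,\ v_{i+(0,1)}-v_i),$$
with periodic or Neumann boundary conditions. The *edge set* of $v$ is $\{i:d_iv\ne0\}$. For all other purposes, $v$ is extended by zero to $\mathbb Z^2$ and identified with the function equal to $v_i$ on the unit square centered at $i$. We write $\|\cdot\|$ for the Euclidean norm and $\Delta s(x)=s(x+1)-s(x)$.

We use three coordinate systems,
$$(x,y)=(i_1,i_2),\qquad (i_2,i_1),\qquad (i_1+i_2,i_2).\tag{1}$$
A *line* is a set $\{x=\text{const}\}$ in one of them, that is, a column, a row or an antidiagonal. A *bond* is a pair of consecutive pixels on a line. Each bond lies in exactly one *triangle* $\triangle_i=\{i,\,i+(1,0),\,i+(0,1)\}$. Across a bond in $\triangle_i\cap J$, the image changes by at most $\sqrt2\|d_iv\|$.

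A *labeling* is a map $\lambda:\mathbb Z^2\to\{1,\dots,K\}$. A bond or triangle is *cut* if $\lambda$ is not constant on it. Cut bonds are called *cuts*, and $N(\lambda)$ is their number. A *run* is a maximal segment of a line on which $\lambda$ is constant.

### 2.2. The model

For a unit vector $\theta$, let $R_\theta v(t)$ be the integral of $v$ over $\{z:(z-z_0)\cdot\theta=t\}$, where $z_0$ is the center of the image. Let $\Pi$ be the orthogonal projection of $L^2(-2n,2n)$ onto the $4n$-periodic trigonometric polynomials with frequencies in $[-2\pi,2\pi]$. One view $A_\theta v$ consists of $8n+1$ equispaced samples of $\Pi R_\theta v$, scaled so that $\|A_\theta v\|=\|\Pi R_\theta v\|_{L^2}$.

The matrix $A$ stacks $m$ views, and a direction may be repeated. We write $\bar A,\bar g,\bar\varepsilon$ for $A,g,\varepsilon$ divided by $\sqrt m$, so that $\bar\varepsilon\sim N(0,D^{-1}I)$. The Cauchy–Schwarz inequality along each ray gives
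$$\|\bar Av\|^2\le\sqrt2\,\ell\,\|v\|^2\quad\text{if $v$ is supported in a square of side $\ell$.}\tag{2}$$

The model of [19] is
$$(P)\qquad\min_{v\in\mathcal U}\ F(v):=\Phi(v)+\frac\alpha2\|Av-g\|^2,\qquad\Phi(v)=\sum_{i\in J}\varphi(\|d_iv\|),\qquad\mathcal U=[l_1,l_2]^J.$$

**Assumption 1.** (a) $\varphi$ is continuous, concave and nondecreasing, $\varphi(0)=0$, and $\varphi$ is a positive constant on $[\tau,\infty)$.

(b) $\varphi(t)\ge c_\varphi t^p$ on $[0,\tau]$, for some $c_\varphi>0$ and $0<p<2/3$.

The potential $\min(t,\tau)^{1/2}$ used in [19] satisfies this assumption.

**Assumption 2.** $\Gamma\subset(0,1)^2$ is a union of $K-1\ge1$ disjoint $C^2$ Jordan curves. Its curvature is nonzero at every *tangency point*, meaning a point where the tangent is parallel to a row, a column or an antidiagonal.

Let $\Omega_1,\dots,\Omega_K$ be the components of $\mathbb R^2\setminus\Gamma$, with $\Omega_1$ unbounded. The curves may be nonconvex and nested.

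**Definition 2.1.** A labeling $\lambda$ is *$(M,\beta)$-admissible* if

1. $\operatorname{dist}(i,n\Omega_{\lambda(i)})\le3$ for all $i$;
2. on each line, any two cuts are at least $M$ steps apart, and any three cuts span at least $\beta n$ steps.

For small $\beta$ and any fixed $M$, the digitization of $n\Gamma$ is admissible for all but a fraction $O(1/n)$ of its subpixel positions; see Lemma 6.1(c).

Let $V_\lambda$ be the $K$-dimensional space of images $u_i=c_{\lambda(i)}$. The *contrast* of such an image is the least $|c_k-c_{k'}|$ over adjacent regions. The *oracle estimator* is
$$\hat u=\operatorname*{argmin}\{\|Av-g\|:v\in\mathcal U\cap V_\lambda\}.$$

**Definition 2.2.** Let $L=\lceil C_0\log n\rceil$ and $w(t)=|t|^{1/3}+\min(n|t|,1/(n|t|))^{1/3}$. For each system in (1) and all integers $0\le j\le L$, $|l|\le L$, let $\theta_{jl}$ be a unit normal to the level sets of
$$x+\frac{l\,2^j}{4n}\,y.$$
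The views form a *dyadic design* if each such choice of system, $j$ and $l$ is allotted its own views in the direction $\theta_{jl}$, at least $m\,w(2^{-j})/(300(1+l^2))$ in number. Any remaining views are arbitrary.

The required fractions add up to less than $1/2$. Hence, for large $n$, a dyadic design exists for every $m\ge20L^2$. With $m=20L^2$, the matrix $A$ has $O(n\log^2n)$ rows and $n^2$ columns.

### 2.3. Theoretical analyses of the model

We fix $\varphi$, $\Gamma$, $l_1$, $l_2$ and numbers $\beta>0$, $a>0$, $\kappa>\sqrt2\tau$. The letters $c,C$ denote positive constants that depend only on these data and may change from line to line.

**Theorem 2.3.** *Under Assumptions 1 and 2, there are constants $M,C_0,C_1,n_0$ with the following property. Let $n\ge n_0$, let the views form a dyadic design, and let*
$$\alpha=a/m,\qquad D\ge C_1\log n.$$
*Let $\lambda$ be $(M,\beta)$-admissible, and let $u^\dagger\in\mathcal U\cap V_\lambda$ have contrast at least $\kappa$. Then, with probability at least $1-e^{-cD}$, the oracle estimator $\hat u$ is the unique global minimizer of $(P)$, and it has the same edge set as $u^\dagger$. Moreover, any measurable choice $u^*$ of global minimizer satisfies*
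$$\mathbb E\|u^*-u^\dagger\|_\infty^2\le\frac C{n^3D}.$$

**Remark 1.** If the gray values are fixed inside $(l_1,l_2)$, then $\hat u$ coincides with high probability with the unconstrained least squares estimator on $V_\lambda$, which is unbiased. Truncation is essential for this. With $\varphi(t)=t^p$, replacing an interior $\hat u$ by $(1-t)\hat u$ lowers $\Phi$ to first order and changes the fidelity only to second order.

We first show that a dyadic design measures sums along parts of individual lines. Let $b_t$ be the uniform probability density on $[-t,t]$, and let $q=\lceil10\log n\rceil$. For $0<\delta\le1$, the *$\delta$-window* of an interval $[y_1,y_2]\subset[-n,2n]$ is
$$\chi=1_{[y_1,y_2]}*b_{\delta n/2}*(b_{\delta n/(2q)})^{*q}.$$
It takes values in $[0,1]$, equals $1$ on $[y_1+\delta n,y_2-\delta n]$, and vanishes outside $[y_1-\delta n,y_2+\delta n]$. In any system (1), the *local sums* of an image $h$ are
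$$s(x)=\sum_y\chi(y)h(x,y).$$

**Lemma 2.4.** *For a dyadic design with $C_0\ge200/\delta$, large $n$, every image $h$ and every interval $I$,*
$$\|s\|_4^2+\|\Delta s\|^2+\frac1n\Big|\sum_{x\in I}s(x)\Big|^2\le\frac C{\delta^2}\big(\|\bar Ah\|^2+n^{-4}\|h\|^2\big).\tag{3}$$
*Here $C$ is absolute.*

*Proof.* Put $\hat h(\xi)=\sum_ih_ie^{-\mathrm i\xi\cdot i}$ and $f=R_\theta h$. The Fourier transform of a pixel is bounded below on $|\xi|\le5$. Hence the Fourier slice theorem [15] gives $|\hat h(t\theta)|\le C|\hat f(t)|$ for $|t|\le5$.

Take $\phi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and write $f=\phi(\cdot/n)\Pi f+\phi(\cdot/n)(f-\Pi f)$. The frequencies of $f-\Pi f$ exceed $2\pi$ in modulus, and $\hat\phi$ decays rapidly. So the transform of the second term is $O(n^{-10}\|f\|_{L^2})$ on $[-5,5]$. By Plancherel's theorem,
$$\int_{-5}^5|\hat h(t\theta)|^2dt\le C\|A_\theta h\|^2+Cn^{-4}\|h\|^2.\tag{4}$$

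Let $\pi2^{-j-1}<|t|\le\pi2^{-j}$ with $0\le j\le L$. The frequency $t2^j/(4n)$ has period between $8n$ and $16n$. Periodizing $\chi$ therefore gives
$$\chi(y)=\sum_l\chi_l\,e^{-\mathrm itl2^jy/(4n)},\qquad1\le y\le n.$$
The first two convolution factors give $|\chi_l|\le C\delta^{-1}(1+l^2)^{-1}$. For $|l|>L$, the other factors improve this by $(16q/(\pi\delta|l|))^q\le n^{-10}$.

Let $\nu_{jl}$ be the gradient of $x+l2^jy/(4n)$ as a function of $i$. Then $\hat s(t)=\sum_l\chi_l\hat h(t\nu_{jl})$. Since $|\hat h|\le n\|h\|$,
$$|\hat s(t)|^2\le\frac C{\delta^2}\Big(\sum_{|l|\le L}\frac{|\hat h(t\nu_{jl})|^2}{1+l^2}+n^{-4}\|h\|^2\Big).$$
In this sum, $|\nu_{jl}|\ge1$ and $|t\nu_{jl}|\le\sqrt2\pi+\pi L/(4n)\le5$. We multiply by $w(t)\le Cw(2^{-j})$, integrate, apply (4) and sum over $j$. The range $|t|\le\pi2^{-L-1}$ contributes at most $Cn^{-4}\|h\|^2$. By Definition 2.2, $\int_{-\pi}^\pi w|\hat s|^2$ is therefore bounded by the right side of (3).

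This integral controls all three terms on the left. For the first, use $\|s\|_4\le C\|\hat s\|_{L^{4/3}}$, Hölder's inequality and $\int w^{-2}\le C$. For the second, use $t^2\le Cw(t)$. For the third, we may assume $|I|\le2n$, and use $\int\min(n,1/|t|)^2w^{-1}\le Cn$. $\square$

Every region contains a square of side $cn$. Applying the third term of (3) inside these squares, we obtain for large $C_0$
$$\|\bar Ah\|^2\ge cn^3\|h\|_\infty^2,\qquad h\in V_\lambda.\tag{5}$$
In particular, $\hat u$ is well defined.

The next result is deterministic. Let $T(\zeta)=\sum|\zeta_i-\zeta_j|^p$, summed over all bonds of $\mathbb Z^2$.

**Proposition 1.** *Under Assumptions 1 and 2, let $M$ and $C_0$, and then $n$, be large enough, and let the design be dyadic. For each $(M,\beta)$-admissible $\lambda$ there is a family $\mathcal F$ of at most $Cn^4$ subsets of $J$ with the following property. If $u\in\mathcal U\cap V_\lambda$ has contrast at least $\kappa$, then every $v\in\mathcal U$ can be written as*
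$$v=u'+\omega+\zeta,$$
*where $u'\in\mathcal U\cap V_\lambda$, $\omega$ is a linear combination of the indicators of $P\ge0$ sets from $\mathcal F$, and*
$$\Phi(v)-\Phi(u)+a\|\bar A(v-u)\|^2\ge c\big(P+T(\zeta)+\|\bar A(v-u)\|^2\big).\tag{6}$$

The term $u'$ changes the gray values, $\omega$ moves the edges, and $\zeta$ is the remainder. The proof is in Appendix 6.2.

*Proof of Theorem 2.3.* We use Proposition 1 with $a/4$ in place of $a$ and $\kappa'=(\kappa+\sqrt2\tau)/2$ in place of $\kappa$. Take a dyadic square $I_0\supset J$ with side in $[2n,4n)$. Add to $\mathcal F$ the sets $I\cap J$, where $I$ is a dyadic subsquare of $I_0$. Then $|\mathcal F|\le n^5$.

Let $\vartheta\in(0,1)$ be a small constant. Consider the event that, for every $P\ge1$ and any $P$ sets from $\mathcal F$, the projection of $\bar\varepsilon$ onto
$$\bar A\big(V_\lambda+\text{the span of their indicators}\big)$$
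has norm at most $\vartheta\sqrt P$. By the Chernoff bound for chi-squared variables, it fails with probability at most
$$\sum_{P\ge1}n^{5P}2^{(K+P)/2}e^{-P\vartheta^2D/4}\le e^{-\vartheta^2D/8},$$
provided $C_1\ge50/\vartheta^2$. We work on this event.

The norm $\|\bar A(\hat u-u^\dagger)\|$ is at most that of the projection of $\bar\varepsilon$ onto $\bar AV_\lambda$, hence at most $\vartheta$. By (5), $\hat u$ has contrast at least $\kappa'$ and the same edge set as $u^\dagger$.

Let $v\in\mathcal U$, and decompose it by Proposition 1 with $u=\hat u$. Put $h=v-\hat u$, $\xi=\bar g-\bar A\hat u$ and $T=T(\zeta)$. Suppose $\tilde h$ is $u'-\hat u$ plus a combination of $\tilde P$ indicators from $\mathcal F$. Then
$$\langle\xi,\bar A\tilde h\rangle\le\tfrac14\|\bar A\tilde h\|^2+4\vartheta^2\tilde P.\tag{7}$$
Indeed, for $\tilde P\ge1$ the left side is at most $2\vartheta\tilde P^{1/2}\|\bar A\tilde h\|$. For $\tilde P=0$ it is nonpositive, by the optimality of $\hat u$.

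We next expand $\zeta$. Joining two pixels by a horizontal and then a vertical path shows that, in a rectangle $I$ with sides at most $\ell$,
$$\sum_{i,j\in I}|\zeta_i-\zeta_j|^p\le C\ell^3T_I,\tag{8}$$
where $T_I$ is the part of $T$ carried by the bonds in $I$. So each dyadic square $I$ of side $\ell$ has a value $\zeta_I$ with $\sum_{i\in I}|\zeta_i-\zeta_I|^p\le C\ell T_I$.

Let $I'$ be the parent of $I$. Put $z_I=\zeta_I-\zeta_{I'}$ and $z_{I_0}=\zeta_{I_0}$. Then $\zeta=\sum_Iz_I1_{I\cap J}$ and $|z_I|^p\le CT_{I'}/\ell$. Also $|z_{I_0}|^p\le CT/n$, because $\zeta$ vanishes on most of $I_0$. By (2), the numbers $t_I=|z_I|\,\|\bar A1_{I\cap J}\|$ satisfy
$$\sum_It_I^p\le CT\sum_{\ell=1,2,4,\dots}\ell^{3p/2-1}\le CT.$$
This is where the strict inequality $p<2/3$ is needed.

Keep the term of index $I$ independently with probability $\pi_I=\min(1,t_I/\vartheta)$, and divide it by $\pi_I$ if it is kept. Replacing $\zeta$ by this random sum turns $h$ into a vector $\tilde h$ as in (7). Averaging over this auxiliary randomness,
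$$\mathbb E\bar A\tilde h=\bar Ah,\qquad\mathbb E\|\bar A\tilde h\|^2\le\|\bar Ah\|^2+\vartheta^2\sum\pi_I,\qquad\mathbb E\tilde P\le P+\sum\pi_I.$$
Since $\sum\pi_I\le C\vartheta^{-p}T$, the average of (7) gives
$$\langle\xi,\bar Ah\rangle\le\tfrac14\|\bar Ah\|^2+C\vartheta(P+T).$$
For $\vartheta$ small enough, Proposition 1 now yields
$$F(v)-F(\hat u)=\Phi(v)-\Phi(\hat u)+\frac a2\|\bar Ah\|^2-a\langle\xi,\bar Ah\rangle\ge c\big(P+T+\|\bar Ah\|^2\big).$$
If the right side vanishes, then $h\in V_\lambda$ and $\bar Ah=0$, so $h=0$ by (5). Thus $\hat u$ is the unique global minimizer.

Finally, (5) gives $\mathbb E\|\hat u-u^\dagger\|_\infty^2\le CK/(n^3D)$. The exceptional event contributes at most $Ce^{-\vartheta^2D/8}\le C/(n^3D)$. $\square$

## 3. Numerical algorithm and its properties

### 3.1. The algorithm

Inverse problems with truncated penalties can be NP-hard [2]. In the setting of Theorem 2.3, however, the global minimizer can be found efficiently.

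The algorithm ISSAPGL of [19] has a fixed parameter $\rho>0$. It takes $u^{k+1}$ to be the minimizer of
$$\sum_{i:\,d_iu^k\ne0}w_i^k\|d_iu\|+\frac\alpha2\|Au-g\|^2+\frac\rho2\|u-u^k\|^2$$
over those $u\in\mathcal U$ whose edge set is contained in that of $u^k$. Here $w_i^0=1$, and for $k\ge1$ the weight $w_i^k$ is a supergradient of $\varphi$ at $\|d_iu^k\|$. We supply the starting point.

> **Initialization by local sums.** Input $A,g,\tau$ and $\delta>0$. Put $\ell=\lceil5\delta n\rceil$ and $\eta_0=\tau/1000$.
>
> 1. Compute $\tilde u=H^{-1}\bar A^T\bar g$, where $H=\bar A^T\bar A+n^{-4}I$.
> 2. For each pixel $i$ more than $4\ell$ from the boundary, take the row and column segments of $8\ell+1$ pixels centered at $i$. On one of them, find a function $f$ with at most one jump such that $|\sum\chi(f-\tilde u)|\le\eta_0$ for all $\delta$-windows with integer endpoints that are supported in the segment. Set $\check u_i=f(i)$.
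> 3. Let $\Sigma$ be the set of $i$ where $d_i\check u$ is defined and $\|d_i\check u\|>\tau/2$. Output any $u^0\in\mathcal U$ with edge set $\Sigma$.

For each position of the jump, Step 2 is a linear feasibility problem in two variables. In Step 3, one assigns distinct values to the classes of pixels linked by the equations $d_iu=0$, $i\notin\Sigma$. So the procedure uses a number of arithmetic operations polynomial in the size of $A$.

### 3.2. Convergence to the global minimizer

**Theorem 3.1.** *In the setting of Theorem 2.3, let $\delta$ be a small enough constant, and enlarge $C_0,C_1,n_0$ if necessary. With probability at least $1-e^{-cD}$, the initialization succeeds, $\Sigma$ is the edge set of $u^\dagger$, and ISSAPGL started at $u^0$ converges to the global minimizer $\hat u$ of $(P)$, with*
$$\|u^{k+1}-\hat u\|\le\frac\rho{\rho+cn}\|u^k-\hat u\|,\qquad k\ge1.$$

*Proof.* Write a single local sum as $\langle z,h\rangle$. By (3), $z^TH^{-1}z\le C\delta^{-2}$. Since
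$$\tilde u-u^\dagger=H^{-1}(\bar A^T\bar\varepsilon-n^{-4}u^\dagger),$$
the Gaussian variable $\langle z,\tilde u-u^\dagger\rangle$ has mean $O(1/(\delta n))$ and variance $O(1/(\delta^2D))$. There are $O(n^3)$ local sums in Step 2. With the stated probability, they all have error at most $\eta_0$ and the event in the proof of Theorem 2.3 holds.

For small $\delta$, each segment carries at most two labels and two cuts. By Lemma 6.1(b), a segment with two cuts lies within $C\delta n$ of a tangency point for its direction. This cannot happen for both the row and the column. So $f=u^\dagger$ is feasible on at least one of them.

Now let $f$ be any feasible function. Together, $f$ and $u^\dagger$ have at most three jumps. Hence on each side of $i$, one of the four consecutive blocks of $\ell$ pixels contains no jump. A window inside such a block shows that $|f-u^\dagger|\le2\eta_0/(\delta n)$ there.

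On the stretch from the left block to the right block, replace the values of $f$ by the corresponding true values on these blocks, and call the result $f'$. The window with endpoints at the middles of the two blocks gives
$$\Big|\sum(f'-u^\dagger)\Big|\le2\eta_0+(8\ell+1)\frac{2\eta_0}{\delta n}<\tau.$$
If the two true values agree, $f'$ is constant and $u^\dagger$ takes at most one other value. If they differ, $f'$ and $u^\dagger$ are single steps with the same end values. In both cases the nonzero values of $f'-u^\dagger$ have one sign and modulus at least $\kappa$. Therefore $f'=u^\dagger$. So $|\check u_i-u_i^\dagger|\le2\eta_0/(\delta n)$, and $\Sigma$ is the true edge set.

By Remark 2 in the Appendix, the images with edge set contained in $\Sigma$ are exactly those in $V_\lambda$. Comparing $u^1$ with $\hat u$ in the first subproblem gives $\|\bar A(u^1-\hat u)\|^2\le C(1+\rho)n^2$. By (5), $\|u^1-\hat u\|_\infty=O(n^{-1/2})$. Thus $u^1$ has contrast greater than $\tau$, its edge set is $\Sigma$, and its weights vanish.

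The next iteration is a proximal step for the fidelity on $\mathcal U\cap V_\lambda$, where the fidelity is $cn$-strongly convex by (5). This gives the stated contraction. Since $cn\|h\|_\infty\le\|h\|\le n\|h\|_\infty$ on $V_\lambda$, the contrast stays above $\tau$ and the argument repeats. $\square$

## 4. Sharpness and comparisons

We fix $\Gamma$ as in Assumption 2, any $M\ge2$, and $\beta\le\beta_\Gamma$ as in Lemma 6.1(c). We also fix gray values in $(l_1,l_2)$ with contrast greater than $\tau$. An *admissible image* has these gray values and an $(M,\beta)$-admissible labeling.

**Theorem 4.1.** *The following hold as $n\to\infty$.*

*(a) For any views with $D\le c\log n$, every estimator of the edge set fails with probability at least $1/2$ on some admissible image.*

*(b) Let $\varphi$ satisfy Assumption 1(a) and $\varphi(t)\le Ct^p$ with $2/3<p\le1$. Let the design be dyadic with large $C_0$, and let $\log n\le D=o(n^{(3p-2)/(2-p)})$. There are admissible images for which, whatever $\alpha=\alpha_n>0$ is chosen, the probability that $\hat u$ minimizes $(P)$ tends to zero.*

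*(c) Suppose the jump across some curve lies in $(\tau,\sqrt2\tau)$. There are a potential satisfying Assumption 1, a number $a>0$ and admissible images for which that probability tends to zero with $\alpha=a/m$, for any views with $D\ge\log n$.*

*Proof.* (a) Take an $(M+1,2\beta)$-admissible digitization. Near a point where $\Gamma$ has slope $-1/2$, the lower region has the form $\{y\le\gamma(x)\}$ with $\Delta\gamma\in\{0,-1\}$. At least $cn$ columns there satisfy $\gamma(x-1)=\gamma(x)=\gamma(x+1)+1$.

Relabeling the pixel $(x,\gamma(x))$ in one such column moves one cut by one step on each of its three lines. This gives at least $cn$ admissible images with distinct edge sets. By (2), the Kullback–Leibler divergence between any two of their data distributions is at most $CD$. Fano's inequality [18] proves the claim.

(b) Put $a=\alpha m$. Consider the subpixel shifts that place a row at depth between $M'^2/n$ and $2M'^2/n$ below the highest point of the shifted curves. They have area at least $cM'^2/n$. For a large constant $M'$, Lemma 6.1(c) shows that one of them gives an admissible digitization. Its top run has bounded length.

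Giving this run the label of the adjacent runs removes two cuts on its row and adds none on other lines. This lowers $\Phi(\hat u)$ by at least $\varphi(\tau)$. With probability tending to one, it raises the fidelity by at most $Ca$. This settles the case $a\le a_0$, for a small constant $a_0$.

Let $a>a_0$. Take a square $Q$ of side $cn$ well inside one region, and let $b=1_Q-h_0$, where $h_0\in V_\lambda$ is chosen so that $\bar Ab\perp\bar AV_\lambda$. By (2) and (5), $\|b\|_\infty\le C$. The values of $b$ on $Q$ and on a second such square in the same region differ by $1$. Hence (3) gives $\|\bar Ab\|\ge cn^{3/2}$.

We have $\langle\bar g-\bar A\hat u,\bar Ab\rangle=D^{-1/2}\|\bar Ab\|Y$, with $Y$ standard normal. Put $t=D^{-1/2}Y/\|\bar Ab\|$. With probability tending to one, $\hat u+tb$ lies in $\mathcal U$ and its jumps across the true edges exceed $\tau$. Then
$$F(\hat u+tb)-F(\hat u)\le Cn^{1-3p/2}D^{-p/2}|Y|^p-\frac{aY^2}{2D}.$$
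By the assumption on $D$, this is negative with probability tending to one.

(c) Let $\kappa_0\in(\tau,\sqrt2\tau)$ be the jump. Choose an admissible digitization in which a point of this curve with tangent $(1,1)$ has coordinate difference in $[1/4,3/4]$ modulo $1$. Within distance $c\sqrt n$ of that point, the image is a step function of $i_1-i_2$.

For $\varphi_0(t)=\min(t,\tau)$, this edge costs $2\tau$ per diagonal step. A ramp with $k$ equal increments costs at most $\sqrt2\kappa_0+\kappa_0/k$ per step, which is less than $2\tau$ for large $k$. Inserting the ramp over a long enough bounded length therefore lowers $\Phi$ by a positive constant, since its ends cost $O(k)$.

The same holds for $\varphi=\varphi_0+\eta\sqrt{\varphi_0}$ with small $\eta>0$, and this potential satisfies Assumption 1. With probability tending to one, the corresponding change of $\hat u$ raises the fidelity by at most $Ca$. Taking $a$ small completes the proof. $\square$

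The two potentials tested in [19] lie on opposite sides of the threshold $2/3$. The truncated square root is covered by Theorem 2.3. The truncated logarithm falls under Theorem 4.1(b) with $p=1$.

An unconstrained oracle estimator gains about 6 dB when the noise is halved. With 72 views, Table 1 of [19] shows gains of 5.8 and 6.5 dB for the square root, against 4.5 and 4.6 dB for the logarithm. Those experiments lie outside our assumptions, so the agreement is only suggestive.

## 5. Conclusion

For admissible smooth high-contrast edges and a dyadic design of $O(\log^2n)$ views, the model of [19] with $p<2/3$ performs with high probability exactly as if the edges were known. It does so at the smallest order of dose at which any method can find them.

Our constants depend on the curves and are not explicit. The proof does not cover corners, junctions, equispaced angles or the endpoint $p=2/3$. The convergence result concerns our initialization only.

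## 6. Appendix

### 6.1. Charts and some facts

Every cut of an admissible labeling lies within distance $5$ of $n\Gamma$. A cut triangle with two labels contains exactly two cuts. Hence, if $u\in V_\lambda$ has contrast at least $\tau$,
$$\Phi(u)=\tfrac12\varphi(\tau)N(\lambda),\qquad cn\le\Phi(u)\le Cn.\tag{9}$$

**Lemma 6.1.** *Let $\Gamma$ satisfy Assumption 2 and let $n$ be large.*

*(a) For $t\ge1$, a line contains at most $C\sqrt{nt}$ pixels of $J$ within distance $t$ of $n\Gamma$.*

*(b) For an admissible labeling, a run of length $t$ lies within $C(t+\sqrt n)$ of a tangency point of $n\Gamma$ for its direction. At most $C(1+t^2/n)$ runs have length at most $t$.*

*(c) For almost every $z$ in the unit disc, define the digitization $\lambda_z$ by $i\in n\Omega_{\lambda_z(i)}+z$. There is $\beta_\Gamma>0$ such that, for fixed $M\ge1$, $\lambda_z$ is $(M,2\beta_\Gamma)$-admissible outside a set of $z$ of area $CM^2/n$.*

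*Proof.* Fix a system (1). By Assumption 2, the function $x$ has finitely many critical points on $\Gamma$, all nondegenerate.

(a) We may assume $t\le n$. The part of $n\Gamma$ where $|x-x_0|\le\sqrt2t$ consists of boundedly many arcs of length at most $C\sqrt{nt}$. The pixels in question lie within distance $t$ of these arcs.

(b) Each line has boundedly many cuts, so it suffices to treat $t\le cn$. Cover $\Gamma$ by finitely many open coordinate rectangles of height less than $\beta$, each meeting $\Gamma$ in one arc that stays away from its top and bottom. We can arrange that this arc is either a graph over the whole base or a cap with nonzero curvature around a tangency point.

A short run and its two cuts lie in a vertical section of one dilated rectangle, and this section has no other cut. In the first type of rectangle the number of cuts is odd, so the rectangle is of the second type. Let $d$ be the distance from the line to the tangency point.

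If $d\le C$, the run lies within $C\sqrt n$ of that point. Otherwise the line crosses the cap, and at least $c\sqrt{nd}$ pixels around its point nearest to the tangency point have the inner label. These pixels belong to the run, so $d\le Ct^2/n$. Both assertions follow.

(c) There is $\beta_\Gamma>0$ such that no segment of length $4\beta_\Gamma$ in a line direction meets $\Gamma$ three times. Otherwise compactness and Rolle's theorem would give a degenerate critical point. This proves the condition on three cuts. Two cuts less than $M$ steps apart force a line to pass within $CM^2/n$ of a tangency point, which excludes a set of the stated area. $\square$

We now fix local charts. At each $z\in\Gamma$, two consecutive vectors $e,\tilde e$ in the cyclic list
$$(1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1)$$
point strictly to the same side of $\Gamma$. Their difference $e'=e-\tilde e$ is also in the list.

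For each of $e$ and $\tilde e$, use the system (1) whose lines have that direction. Choose a closed rectangle $X\times[y_0-3b,y_0+3b]\subset(0,1)^2$ centered at $z$, with $6b<\beta$, near which $\Gamma$ is a $C^2$ graph over $x$ with $|y-y_0|<b$. We call it a *chart*, and the two charts at $z$ a *pair*.

By compactness, we can choose finitely many pairs and then $r>0$ with these properties:

- The $4r$-neighborhoods of the curves are disjoint tubular neighborhoods with closures in $(0,1)^2$, and each chart meets only one of them.
- For every point within $4r$ of $\Gamma$, the disc of radius $r$ around it lies in both charts of some pair.
- In each chart, the points with $|y-y_0|\ge b$ are farther than $4r$ from $\Gamma$.

For each $k$, choose a connected finite union $Q_k$ of relatively open axis-parallel rectangles of $[0,1]^2$ such that
$$\{z\in\Omega_k\cap[0,1]^2:\operatorname{dist}(z,\Gamma)\ge4r\}\subset Q_k\subset\{z\in\Omega_k:\operatorname{dist}(z,\Gamma)>3r\}.$$

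A *fiber* is the set of pixels of a dilated chart with a given value of $x$. An admissible labeling has an odd number of cuts on a fiber, and at most two, hence exactly one. This cut lies between heights $\gamma(x)$ and $\gamma(x)+1$, within bounded distance of the graph. In particular, $|\Delta\gamma|\le C$.

Finally, partition the pixels within $2rn$ of $n\Gamma$ into parts, one inside each chart. The family $\mathcal F$ consists of the intersections of each part with the sets
$$\{(x,y):x\in I,\ y-\gamma(x)\in I'\},$$
where $I$ and $I'$ are integer intervals. It has at most $Cn^4$ members and does not depend on $u$ or $v$.

### 6.2. The proof of Proposition 1

Put $h=v-u$ and $E=\|\bar Ah\|^2$, and let $c_k$ be the gray values of $u$. By Assumption 1 and the box constraint,
$$|v_j-v_{j'}|^p\le C\varphi(\|d_iv\|)\quad\text{for each bond }\{j,j'\}\subset\triangle_i\cap J.\tag{10}$$
Hence $T(h)\le C(\Phi(v)+n)$.

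If $\Phi(v)+aE\ge2\Phi(u)$, then (9) shows that the left side of (6) is at least $c(\Phi(v)+E+n)$. We then take $u'=u$, $\omega=0$ and $\zeta=h$. So we may assume
$$\Phi(v)+E+T(h)\le Cn.\tag{11}$$

Fix $\eta>0$ so small that $\kappa-2\eta>\sqrt2\tau$ and $\eta|\Delta\gamma|\le\tau/2$ in all charts. A small $\delta>0$ and a large $M\ge4$ will be chosen at the end, and we take $C_0\ge200/\delta$. The constants below do not depend on $\delta$ or $M$.

**Step 1. The images are close on average.** Let $\chi$ be the $\delta$-window of $[-\delta n,\delta n]$. Let $\bar h$ be the convolution of $h$ with $\chi\otimes\chi$, normalized to have sum one. By (11), the sum of $|h_i-h_j|$ over all bonds is at most $Cn$, so $\|h-\bar h\|_1\le C\delta n^2$. By (3) and (11), $|\bar h|\le C\delta^{-2}n^{-1/2}$ on $J$. For large $n$, therefore,
$$\|h\|_1\le C\delta n^2.\tag{12}$$

**Step 2. Rounding to a labeling.** Call a pixel *wrong* if $|h_i|>\eta$. Let $W$ be the number of wrong pixels at distance at least $rn/2$ from $n\Gamma$. By averaging, there is $R\in[rn,2rn]$ such that the number $Z$ of wrong pixels at a distance in $[R-2,R+2]$ satisfies $Z\le CW/n$. The *tube* of a curve consists of the pixels within distance $R$ of its dilate.

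For a curve with adjacent gray values $c_-<c_+$, choose a threshold uniformly in $(c_-+\eta,c_+-\eta)$. In its tube, let $\mu(i)$ be the brighter label if $v_i$ exceeds the threshold, and the darker label otherwise. Outside the tubes, let $\mu=\lambda$. Call $i$ *mislabeled* if $\mu(i)\ne\lambda(i)$. Every mislabeled pixel is wrong. From now on, cuts refer to $\mu$ unless $\lambda$ is named.

Put $\vartheta_0=\sqrt2\tau/(\kappa-2\eta)<1$. A triangle inside a tube is cut with probability at most $\vartheta_0\|d_iv\|/\tau$. Concavity gives $\varphi(\tau)t/\tau\le\varphi(t)$ for $t\le\tau$. Hence
$$\varphi(\|d_iv\|)\ge\mathbb E\big[\varphi(\tau)1_{\rm cut}+(1-\vartheta_0)\varphi(\|d_iv\|)1_{\rm uncut}\big]$$
when $\|d_iv\|<\tau$. This inequality is immediate when $\|d_iv\|\ge\tau$.

A cut triangle that is not inside a tube contains one of the $Z$ wrong pixels. So we can fix the thresholds such that
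$$\Phi(v)\ge\tfrac12\varphi(\tau)N(\mu)-3\varphi(\tau)Z+(1-\vartheta_0)\Phi_0,\tag{13}$$
where $\Phi_0$ is the sum of $\varphi(\|d_iv\|)$ over the uncut triangles.

**Step 3. Counting cuts.** Call a finite run of $\lambda$ *damaged* if at least half of its pixels are mislabeled. Let $G$ be the number of damaged runs.

For each cut of $\lambda$ between two undamaged runs, take the segment from the last correctly labeled pixel before it to the first one after it. On each line these segments are disjoint, because an undamaged run has at least two correctly labeled pixels. Each segment contains a cut of $\mu$. If it contains exactly one, call that cut *regular*. Call all other cuts of $\mu$ *irregular*, and let $B$ be their number.

If there are $N_{\rm reg}$ regular cuts, then $N(\mu)=N_{\rm reg}+B$ and $N(\lambda)\le N_{\rm reg}+B/2+2G$. Together with (9) and (13), this gives
$$\Phi(v)-\Phi(u)\ge c(B+\Phi_0)-C(G+Z).\tag{14}$$

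Two regular cuts on a line never share a pixel. Moreover, the end pixels of a fiber are correctly labeled, so a regular cut on a fiber belongs to the unique cut of $\lambda$ there. Thus a fiber has at most one regular cut, and its two labels occur in the same order as for $\lambda$.

Call a fiber *simple* if it has exactly one cut. In each chart there are at most $B$ other fibers, and they carry at most $2B$ cuts in total.

**Step 4. The remainder.** Let $U$ be the sum of $|v_i-v_j|^p$ over the uncut bonds in $J$. We claim that
$$U\le C(\Phi_0+B).\tag{15}$$
Bonds in uncut triangles are covered by (10). Bonds within distance $10$ of an irregular cut contribute at most $CB$.

Consider any other uncut bond. It lies in a cut triangle, hence well inside both charts of a pair. Let $\Lambda$ be the set of pixels with its label. Reversing both $e$ and $\tilde e$ if necessary, we may assume that they point toward the region with this label. For $i\in\Lambda$ near the bond, Step 3 gives
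$$i+e\in\Lambda,\qquad i+\tilde e\in\Lambda,\qquad\{i+e',i-e'\}\cap\Lambda\ne\emptyset.$$

Either $\{0,e,\tilde e\}$ or $\{0,e,e'\}$ is a translate of $\triangle_0$. In the first case, $\{i,i+e,i+\tilde e\}$ is an uncut triangle. In the second case, $\{i+\tilde e,\,i+\tilde e+e,\,i+e\}$ is an uncut triangle, and so is at least one of
$$\{i,\,i+e,\,i+e'\},\qquad\{i-e',\,i+\tilde e,\,i\}.$$
In both cases, $i$ is joined to $i+e$ and to $i+\tilde e$ through at most two uncut triangles. If also $i+e'\in\Lambda$, then both $i$ and $i+e'$ are joined to $i+e=(i+e')+\tilde e$. So the ends of our bond are joined through at most four nearby uncut triangles. Each triangle is used boundedly often, and (10) proves (15).

All bonds inside $nQ_k$ are uncut. Apply (8) to $v$ on the rectangles of $nQ_k$, and pass between them through overlaps of at least $cn^2$ pixels. This gives
$$\sum_{i,j\in nQ_k}|v_i-v_j|^p\le Cn^3U.$$
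By (12), at least half of the pixels $j\in nQ_k$ satisfy $|h_j|\le\eta/2$ when $\delta$ is small. For one of them, the value $c_k'=v_j$ satisfies
$$|c_k'-c_k|\le\eta/2,\qquad\sum_{i\in nQ_k}|v_i-c_k'|^p\le CnU.\tag{16}$$
On $J$, define
$$u_i'=c'_{\lambda(i)},\qquad\omega_i=c'_{\mu(i)}-c'_{\lambda(i)},\qquad\zeta_i=v_i-c'_{\mu(i)}.$$

We now estimate $T=T(\zeta)$. The uncut bonds in $J$ contribute $U$.

On a simple fiber, each end $i$ of the cut is joined by uncut bonds of the fiber to at least $cn$ pixels $j$ of the corresponding $nQ_k$. Thus $|\zeta_i|^p$ is at most the average of $|\zeta_j|^p$ over these pixels, plus the fiber's share of $U$. By (16), the cuts on simple fibers contribute at most $CU$. The same argument along rows and columns in $nQ_1$ handles the bonds that leave $J$.

Cuts on the other fibers contribute at most $CB$. Any remaining cut is parallel to the vector $e'$ of a pair, and its term is bounded by those of the other two bonds of its triangle. Therefore
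$$T\le C(U+B)\le C(\Phi_0+B).\tag{17}$$

Put $S=E+T+B$. By (11), (13), (17) and $Z\le Cn$, we have $S\le Cn$.

**Step 5. The data control the displacement of the edges.** Since $\zeta$ is bounded and $p<2/3$, the sum of $|\zeta_i-\zeta_j|^{2/3}$ over all bonds is at most $CT$. As $\zeta$ has finite support, in each system (1) we have
$$\sum_x\max_y|\zeta|^{2/3}\le CT,\qquad\sum_y\max_x|\zeta|^{2/3}\le CT.$$
Any local sums $s_1$ of $\zeta$ therefore satisfy $|s_1(x)|\le CT\max_y|\zeta(x,y)|^{1/3}$. It follows that
$$\|s_1\|^2\le CT^3,\qquad\|\Delta s_1\|_1\le CT,\qquad\sum_i|\zeta_i|^{4/3}\le CT^2.\tag{18}$$

Put $E'=E+n^{-2}$. On a square of side $cn$ inside $nQ_k$, we have $h=c_k'-c_k+\zeta$. The third term of (3), with a window supported across this square, and (18) give
$$n^3|c_k'-c_k|^2\le C(E'+T^3).\tag{19}$$

Fix a chart with lower label $k$ and upper label $k'$. Use the $b$-window of $[n(y_0-2b),n(y_0+2b)]$. It equals $1$ on the part of the tube in the chart and vanishes beyond the ends of the fibers. Let $\psi(x)$ be the number of pixels on the fiber $x$ with $\mu=k$, minus the number with $\lambda=k$. On the fibers of the chart, the local sums $s,s_1,s_2$ of $h,\zeta,u'-u$ satisfy
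$$s=(c_k'-c'_{k'})\psi+s_1+s_2,\qquad|c_k'-c'_{k'}|>\tau.$$
By (19), $\|s_2\|^2\le C(E'+T^3)$. By (16), $|\Delta s_2|\le\eta|\Delta\gamma|\le\tau/2$.

The function $\psi$ is integer-valued. So $\Delta\psi(x)\ne0$ forces $|\Delta s(x)|+|\Delta s_1(x)|\ge\tau/2$. Likewise $\psi^2\le\psi^4$, and hence $\psi^2\le C(s^4+s_1^2+s_2^2)$. By (3) and (18),
$$\#\{\Delta\psi\ne0\}\le C(E'+T),\qquad\|\psi\|^2\le C(E'^2+E'+T^3).$$

If $\mu\ne\lambda$, then $B\ge1$ or $\psi\ne0$ in some chart. Either alternative gives $S\ge c$ for large $n$. If $\mu=\lambda$, then $\psi=0$. In all cases,
$$\#\{\Delta\psi\ne0\}\le CS,\qquad\|\psi\|^2\le CS^3.\tag{20}$$

Consider one part of the partition defining $\mathcal F$. On a stretch of consecutive simple fibers with constant $\psi$, the function $\omega$ is a multiple of one indicator from $\mathcal F$. On any other fiber, it needs at most two more indicators than the fiber has cuts. Since $\omega=0$ when $\mu=\lambda$, and $S\ge c$ otherwise, (20) gives
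$$P\le CS.\tag{21}$$

**Step 6. The negative terms in (14) are small.** Let $X_t$ be the number of mislabeled pixels at distance at least $t$ from $n\Gamma$. A simple fiber has exactly $|\psi(x)|$ mislabeled pixels, all within distance $C|\psi(x)|$ of $n\Gamma$. For each pair of charts, at most $B^2$ pixels lie on a non-simple fiber in both. By (20),
$$X_t\le\frac{CS^3}{1+t}+CB^2.\tag{22}$$

A wrong pixel that is correctly labeled has $|\zeta_i|>\eta/2$. So (18), (22) and $S\le Cn$ give $W\le CS^2$. Also $W\le C\delta n^2$ by (12). Hence
$$Z\le CW/n\le C\delta^{1/2}S.\tag{23}$$

It remains to estimate $G$. Let $G_0$ be a large constant. If $1\le G\le G_0$, then $S\ge c$ and $M/2\le X_0\le CS^3$. Thus $G\le CM^{-1/3}S$.

Suppose $G>G_0$. By Lemma 6.1(b), at least $G/2$ damaged runs have length at least $c\sqrt{nG}$. Take $t=c'G$, where $c'$ is small and $G_0\ge1/c'$. By Lemma 6.1(a), at most a quarter of each of these runs lies within distance $t$ of $n\Gamma$. Each pixel lies in three runs, so
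$$X_t\ge cG^{3/2}n^{1/2}.$$
Mislabeled pixels are wrong, so (12) gives $X_t\le C\delta n^2$. Hence $G\le C\delta^{2/3}n$. Combining this with (22),
$$\delta^{-1/3}G^2\le CG^{3/2}n^{1/2}\le C(S^3/G+S^2),$$
which implies $G\le C\delta^{1/9}S$.

These bounds, together with (14), (17) and (23), give
$$\Phi(v)-\Phi(u)+aE\ge\big(c-CM^{-1/3}-C\delta^{1/9}\big)S.$$
Choose $\delta$ small and $M$ large. In view of (21), this proves (6). $\square$

**Remark 2.** Suppose that $d_iv=0$ whenever $\triangle_i$ is not cut by $\lambda$. With $\mu=\lambda$ all cuts are regular, and the proof of (15) shows that $v$ is constant across every uncut bond. So $v$ is constant on each $nQ_k$ and on each side of the cut in every fiber. Hence $v\in V_\lambda$.

## References

[1] G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso, Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform, arXiv:2302.03577.

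[2] B. Alexeev and R. Ward, On the complexity of Mumford–Shah type regularization, viewed as a relaxed sparsity constraint, arXiv:1001.2952.

[3] A. Chambolle, A. Giacomini and L. Lussardi, Continuous limits of discrete perimeters, arXiv:0902.2313.

[4] Y. De Castro, V. Duval and R. Petit, Exact recovery of the support of piecewise constant images via total variation regularization, arXiv:2307.03709.

[5] A. Deniţiu, S. Petra, C. Schnörr and C. Schnörr, Phase transitions and cosparse tomographic recovery of compound solid bodies from few projections, arXiv:1311.0423.

[6] P. R. Edholm and G. T. Herman, Linograms in image reconstruction from projections, *IEEE Transactions on Medical Imaging*, 6 (1987), 301–307.

[7] J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, *Journal of the American Statistical Association*, 96 (2001), 1348–1360.

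[8] Z. Fan and L. Guan, Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs, arXiv:1703.01421.

[9] Y. Gao and C. Wu, On a general smoothly truncated regularization for variational piecewise constant image restoration: Construction and convergent algorithms, *Inverse Problems*, 36 (2020).

[10] M. Holler and B. Wirth, Exact reconstruction and reconstruction from noisy data with anisotropic total variation, arXiv:2207.04757.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[12] J. S. Jørgensen and E. Y. Sidky, How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT, arXiv:1412.6833.

[13] P. Merino, D. Riera and D. Villacís, DC optimization for quasinormed total variation image reconstruction, arXiv:2611.36587.

[14] M. Nikolova, Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares, *Multiscale Modeling and Simulation*, 4 (2005), 960–991.

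[15] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[16] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[17] M. Storath, A. Weinmann, J. Frikel and M. Unser, Joint image reconstruction and segmentation using the Potts model, arXiv:1405.5850.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[19] W. Wang, C. Wu and Y. Gao, A nonconvex truncated regularization and box-constrained model for CT reconstruction, *Inverse Problems and Imaging*, 14 (2020), 867–890.

[20] C. Wu, Z. Liu and S. Wen, A general truncated regularization framework for contrast-preserving variational signal and image restoration: Motivation and implementation, *Science China Mathematics*, 61 (2018), 1711–1732.

[21] C. Zeng, R. Jia and C. Wu, An iterative support shrinking algorithm for non-Lipschitz optimization in image restoration, *Journal of Mathematical Imaging and Vision*, 61 (2019), 122–139.

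[22] C. Zeng and C. Wu, On the edge recovery property of nonconvex nonsmooth regularization in image restoration, *SIAM Journal on Numerical Analysis*, 56 (2018), 1168–1182.

[23] C.-H. Zhang and T. Zhang, A general theory of concave regularization for high-dimensional sparse estimation problems, *Statistical Science*, 27 (2012), 576–593.
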